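\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,geometry,times}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}

\begin{document}

\title{Multidimensional Contests with Arbitrary Discriminatory Power: Attainable Outcomes and Optimal Prize Design with Many Battles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Two players with linear costs fight independent simultaneous battles, each decided by an unbiased function of the effort ratio. Tullock battles of any power $r$ and all-pay auctions are included. A monotone rule divides a fixed prize according to who wins which battles. We characterize every way in which equilibrium prizes and expenditures can depend on cost asymmetry in the limit of many battles. The answer is the same for all battle technologies. With a common cost ratio, expenditure as a function of the log cost ratio can be any nonnegative curve with area at most one and logarithmic slope between $-1$ and $1$. Neutral rules attain exactly the even curves. For any compactly supported beliefs about the two costs, one scalar differential equation then gives the limiting maximal effort, and neutrality loses less than half of it. Rules that only count victories suffice for these results if $r\le1$, but not for any $r>1$.
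\end{abstract}

\section{Introduction}

When two firms compete for a research contract, the buyer can often tell which firm did better on each of many tests, but not how much either firm spent. The buyer's instrument is the rule that converts wins and losses into shares of the contract. The effort that a rule elicits depends on how unequal the firms are, which the buyer may know only roughly. What relationships between asymmetry and effort can a prize rule create, and which one should the organizer choose?

Fan, Kuang, and Lu (2026, henceforth FKL) answer the second question for $n$ Tullock battles with known costs. They require discriminatory power $r\le1/\lceil n/2\rceil$ for neutral rules and $r\le1/n$ for identity-dependent rules, so that every rule has a pure equilibrium. For a fixed technology, these bounds exclude all large contests. Beyond them equilibria can be mixed, and for $r>1$ the reduction to equal effort across battles is no longer available.

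We answer both questions for contests with many battles, without computing equilibrium strategies. Battles may have any unbiased ratio-form technology, costs may differ across dimensions, and prizes may depend on which battles are won.

We first derive restrictions that hold for every rule and every number of battles. A player's equilibrium prize is concave in the vector of cost ratios and convex in their reciprocals, and its derivatives give both players' expenditures. With a single cost ratio, the area under the expenditure curve, plotted against the log cost ratio, equals the range of the prize. A rule with a given range can therefore only move expenditure from one degree of asymmetry to another. It can do so only gradually, since the elasticity of expenditure lies between $-1$ and $1$.

Our main result is that no other restriction survives as battles accumulate (Theorem~\ref{t:main}). Given the technology and a target obeying these restrictions, we construct one rule whose equilibria approximate the target at all cost ratios in a compact set. Noisy lotteries and all-pay auctions thus offer the organizer exactly the same possibilities in the limit, although they call for different rules. For Tullock battles with a common cost ratio, counting victories is enough if $r\le1$. For every $r>1$ and sufficiently large asymmetry, neutral rules that only count victories are strictly suboptimal in the limit, even though the battles are identical (Theorem~\ref{t:count}).

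The characterization solves the limiting design problem. With a common cost ratio and any compactly supported beliefs, maximal effort is determined by a scalar differential equation (Theorem~\ref{t:design}). A headstart is asymptotically optimal for every technology when suitably weighted beliefs are single-peaked. Neutrality retains more than half of optimal effort in the limit, and exactly $\kappa/(2\kappa-1)$ at a known cost ratio $\kappa\ge1$. If the weaker player has a large advantage in a second dimension, the loss can be made arbitrarily small.

\medskip
\noindent\textbf{Related literature.}
The model extends Klumpp and Polborn (2006) and FKL, from whom we take the question about the cost of neutrality. The closest equilibrium analysis is Kuang and Lu (2026). For identical Tullock battles with $r\le1$ and neutral count-based prizes, they prove existence, equal expected expenditures, and uniqueness of expected outcomes, and they describe the mixed equilibria. The first part of Proposition~\ref{p:restrict} extends those three properties. Our inequalities~\eqref{e:support} have the form of their supporting-line test for pure equilibrium. Here they hold for the equilibrium prize itself, whether or not players mix, and Theorem~\ref{t:main} supplies the converse. The constant-sum transformation follows Klumpp and Polborn (2006) and Ewerhart (2017). Equal expenditure in pure equilibria of ratio-form contests goes back at least to Baik (2004). Szentes and Rosenthal (2003a,b) construct equilibria of particular majority and supermajority games with auction battles.

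Nti (2004), Polishchuk and Tonis (2013), and Letina, Liu, and Netzer (2023) let the organizer choose the success function. Our organizer takes it as given and sees only wins and losses. The known-cost benchmark for identity-dependent rules is the familiar revenue of an optimally biased all-pay auction (e.g., Epstein, Mealem, and Nitzan, 2013). Deb and Pai (2017) ask how much discrimination symmetric auctions permit, with payments rather than sunk efforts.

\section{Model}

Risk-neutral players $A$ and $B$ compete in $K$ dimensions. Dimension $k$ consists of a set $\N_k$ of $n$ battles, and $\N=\bigcup_k\N_k$. The players simultaneously choose effort vectors $x,y\in\mathbb R_+^{\N}$. Player $i$ pays $c_{ik}>0$ per unit of effort in dimension $k$. Costs are common knowledge between the players. Write $\kappa_k=c_{Bk}/c_{Ak}$ and $1/\kappa=(1/\kappa_1,\dots,1/\kappa_K)$.

Player $A$ wins battle $j\in\N_k$ with probability $\varphi_k(x_j/y_j)$, where $0/0=1$, and $B$ wins it otherwise. Given efforts, battles are independent.

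\begin{assumption}
Each $\varphi_k:[0,\infty]\to[0,1]$ is nondecreasing, with $\varphi_k(t)+\varphi_k(1/t)=1$ and $\lim_{t\downarrow0}\varphi_k(t)=0$.
\end{assumption}

The Tullock technology is $\varphi(t)=t^r/(1+t^r)$, and $r=\infty$ denotes the all-pay auction. The technologies and $K$ stay fixed as $n$ grows.

\paragraph{Prize allocation rules.}
A \textbf{rule} is a nondecreasing function $v:2^{\N}\to[0,1]$. If $A$ wins the set $S$ of battles, he receives $v(S)$ and $B$ receives $1-v(S)$. Exchanging the players gives the rule $\hat v(S)=1-v(\N\setminus S)$. A rule is \textbf{neutral} if $\hat v=v$. For $K=1$, it is \textbf{count-based} if it depends only on $|S|$. FKL study $K=1$, Tullock battles, and count-based rules.

\paragraph{Payoffs.}
Each player maximizes expected prize minus expenditure. Mixed strategies may correlate efforts across battles. Changing the unit of effort in a dimension affects neither prizes nor expenditures, so in the proofs we normally set $c_{Ak}=1$ and $c_{Bk}=\kappa_k$. Let $W_v(x,y)$ be $A$'s expected prize and $|x|_k=\sum_{j\in\N_k}x_j$. For any vector, $|\cdot|$ is the sum of its entries. Define
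\[
\Phi_\kappa(x,y)=W_v(x,y)-|x|+\sum_k\kappa_k|y|_k,
\]
with expectations understood for mixed strategies. Adding the opponent's expenditure to a payoff does not change best responses. Equilibria are therefore the saddle points of $\Phi_\kappa$, with $A$ maximizing. An effort vector costing more than one is strictly worse than zero effort and is not used in equilibrium.

\section{Equilibrium outcomes}

\subsection{Restrictions under every rule}

\begin{definition}
A vector $d\in\mathbb R_+^K$ \textbf{supports} $M:(0,\infty)^K\to[0,1]$ at $\kappa$ if, for all $t\in(0,\infty)^K$,
\begin{equation}\label{e:support}
M(\kappa)+\sum_kd_k\Big(1-\frac{\kappa_k}{t_k}\Big)\le M(t)\le M(\kappa)+\sum_kd_k\Big(\frac{t_k}{\kappa_k}-1\Big).
\end{equation}
The function $M$ is \textbf{regular} if it is supported at every $\kappa$. It is \textbf{symmetric} if $M(t)+M(1/t)=1$ for all $t$.
\end{definition}

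The two bounds touch at $t=\kappa$, so $M$ is differentiable there and $d_k=\kappa_k\partial_kM(\kappa)$. Sending $t$ to zero and to infinity gives
\begin{equation}\label{e:IR}
|d|\le M(\kappa)\le1-|d|,\qquad\text{and hence}\qquad|d|\le\tfrac12.
\end{equation}
A function is regular exactly when it is concave in $t$ and convex in $1/t$. Indeed, \eqref{e:support} provides the required supporting hyperplanes. Conversely, the two hyperplanes at $\kappa$ give bounds that touch, so their coefficients agree, and these are nonnegative because $M\ge0$.

\begin{proposition}[Equilibrium restrictions]\label{p:restrict}
Under every rule $v$ and all costs, an equilibrium exists. All equilibria give $A$ the same expected prize $P_v(\kappa)$ and give both players the same expected expenditure $d_{v,k}(\kappa)$ in dimension $k$. The vector $d_v(\kappa)$ supports $P_v$ at $\kappa$. Thus $P_v$ is regular, and it is symmetric if $v$ is neutral.
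\end{proposition}

Appendix~\ref{a:exist} proves existence. For the rest, let $V(\kappa)$ be the saddle value and $(X,Y)$ an equilibrium at $\kappa$, with expenditures $a_k=\E|X|_k$ and $b_k=\kappa_k\E|Y|_k$. At cost ratios $t$, player $B$ can still use $Y$, which gives
\[
\Phi_t(x,Y)=\Phi_\kappa(x,Y)+\sum_kb_k(t_k/\kappa_k-1)\le V(\kappa)+\sum_kb_k(t_k/\kappa_k-1).
\]
Player $A$ can use $\Lambda X$, where $\Lambda$ multiplies efforts in dimension $k$ by $\kappa_k/t_k$. Since only effort ratios matter,
\[
\Phi_t(\Lambda X,y)=\Phi_\kappa(X,\Lambda^{-1}y)+\sum_ka_k(1-\kappa_k/t_k)\ge V(\kappa)+\sum_ka_k(1-\kappa_k/t_k).
\]
So $V(t)$ lies between two smooth functions that touch at $\kappa$. Hence $a_k=b_k=\kappa_k\partial_kV(\kappa)$. The expenditures cancel in $\Phi_\kappa(X,Y)$, so $V=P_v$ and \eqref{e:support} holds. Finally, exchanging the players gives $P_{\hat v}(\kappa)=1-P_v(1/\kappa)$. This proves Proposition~\ref{p:restrict}.

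For $K=1$, the \textbf{expenditure curve} of $v$ is $D_v(u)=d_v(e^u)$.

\begin{definition}
A curve $D:\mathbb R\to\mathbb R_+$ is \textbf{admissible} if
\[
\int_{\mathbb R}D(u)\,du\le1\qquad\text{and}\qquad D(u)\le e^{|u-u'|}D(u')\quad\text{for all }u,u'.
\]
\end{definition}

\begin{corollary}\label{c:curve}
For $K=1$, every expenditure curve is admissible, with $\int D_v=v(\N)-v(\varnothing)$. It is even if $v$ is neutral.
\end{corollary}

To see this, note that $D_v(u)$ is the derivative of $P_v(e^u)$. Concavity in $\kappa$ says that $e^{-u}D_v(u)$ is nonincreasing, and convexity in $1/\kappa$ says that $e^uD_v(u)$ is nondecreasing. Player $B$ never exerts more than $1/\kappa$, so as $\kappa\to\infty$, effort $\kappa^{-1/2}$ in every battle gives $A$ a payoff tending to $v(\N)$. Thus $P_v(\infty)=v(\N)$, and likewise $P_v(0)=v(\varnothing)$.

Conversely, an admissible $D$ defines a regular function by $M(e^u)=\frac12(1-\int D)+\int_{-\infty}^uD$. This function is symmetric if $D$ is even.

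\subsection{Attainable outcomes}\label{s:attain}

\begin{theorem}[Characterization]\label{t:main}
Fix any technologies satisfying Assumption 1. A function $M$ is the pointwise limit of $P_{v_n}$, for some rules $v_n$ with $n$ battles per dimension, if and only if $M$ is regular. It is such a limit for neutral rules if and only if it is regular and symmetric. In both cases the rules can be chosen so that $P_{v_n}\to M$ and $d_{v_n,k}\to\kappa_k\partial_kM$ uniformly on compact sets.

In particular, for $K=1$ the locally uniform limits of expenditure curves are exactly the admissible curves. Under neutrality they are exactly the even admissible curves.
\end{theorem}

Necessity follows from Proposition~\ref{p:restrict}, because concavity, convexity, symmetry, and admissibility pass to pointwise limits. Sufficiency follows from the next result by letting $L$ grow slowly with $n$.

\begin{proposition}[Implementation]\label{p:implement}
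For each $L\ge1$ there is a constant $C$, depending only on $L$, $K$, and the technologies, with the following property. Let $n\ge4$ and $\varepsilon_n=C\sqrt{\ln n/n}$. For every $M:(0,\infty)^K\to[0,1]$ there is a rule $v$, neutral if $M$ is symmetric, such that
\[
|P_v(\kappa)-M(\kappa)|\le\varepsilon_n,\qquad\max_k|d_{v,k}(\kappa)-d_k|\le2\sqrt{\varepsilon_n}
\]
whenever $d$ supports $M$ at $\kappa\in[1/L,L]^K$.
\end{proposition}

A natural attempt is to estimate the effort ratio from the share of victories and pay $M$ at the estimate. All-pay battles defeat this attempt, since a slightly higher effort and a much higher effort produce the same record. Our construction instead lets a player express the intensity of his effort through the number of battles he enters. It has three ingredients.

\paragraph{A yardstick.}
Consider one battle with technology $\varphi_k$, a unit prize, and unit costs. Its equilibrium expenditure $\delta_k$ is positive, because a small effort would win for sure against zero. Let $Z_k$ be $B$'s equilibrium effort divided by $\delta_k$. Then $\E Z_k=1$, and $A$'s equilibrium condition reads
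\begin{equation}\label{e:yard}
\E\varphi_k(s/Z_k)\le\tfrac12+\delta_k(s-1)\qquad(s\ge0).
\end{equation}

\paragraph{Overlapping portfolios.}
Choose a prime $q\in[\sqrt n/2,\sqrt n]$, which exists by Bertrand's postulate, and put $m=q(q-1)$. In each dimension, label $m$ battles by the affine bijections $j$ of $\mathbb Z_q=\{0,\dots,q-1\}$ and ignore the other battles. This is the hashing family of Carter and Wegman (1979). A \textbf{portfolio} is a pair $R=(\ell,\alpha)$ with index $\ell\in\mathbb Z_q$ and densities $\alpha\in\{1/q,2/q,\dots,1\}^K$. It contains the labeled battles $j\in\N_k$ with $j(\ell)<q\alpha_k$. Portfolios have three properties.
\begin{enumerate}
\item[(a)] The portfolio $(\ell,\alpha)$ contains $m\alpha_k$ battles of dimension $k$.
\item[(b)] Given $\alpha$, each labeled battle of dimension $k$ is included for a fraction $\alpha_k$ of the indices.
\item[(c)] Portfolios $(\ell,\alpha)$ and $(\ell',\beta)$ share at least $m(\alpha_k\beta_k-1/q)$ battles of dimension $k$.
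\end{enumerate}
Properties (a) and (b) hold because $j(\ell)$ is uniform when either $j$ or $\ell$ is. If $\ell\ne\ell'$, the pair $(j(\ell),j(\ell'))$ runs once through all pairs of distinct residues, so the overlap is $q^2\alpha_k\beta_k-q\min\{\alpha_k,\beta_k\}$. If $\ell=\ell'$, it is $m\min\{\alpha_k,\beta_k\}$. Both cases give (c).

\paragraph{Rents.}
Define
\[
f_A(\beta)=\sup_t\Big[M(t)-L\sum_k\beta_k^2t_k\Big],\qquad
f_B(\alpha)=\sup_t\Big[1-M(t)-L\sum_k\alpha_k^2/t_k\Big].
\]
Both lie in $[0,1]$. Evaluating them at $t_k=\alpha_k/\beta_k$ gives
\begin{equation}\label{e:rents}
f_A(\beta)+f_B(\alpha)\ge1-2L\sum_k\alpha_k\beta_k.
\end{equation}

\paragraph{The rule.}
For a portfolio $R$ with densities $\alpha$ and a portfolio $T$ with densities $\beta$, score the battles they share:
\[
G(R,T,S)=\frac{1+f_A(\beta)-f_B(\alpha)}2+\sum_k\frac{L}{m\delta_k}\sum_{j\in R\cap T\cap\N_k}\Big(\mathbf 1\{j\in S\}-\frac12\Big).
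\]
Let $v(S)$ be the point of $[0,1]$ nearest to
\begin{equation}\label{e:rule}
\tfrac12\max_R\min_TG(R,T,S)+\tfrac12\min_T\max_RG(R,T,S).
\end{equation}
In effect, each player is judged on the portfolio most favorable to him. Players send no messages, and the rule depends on the technologies only through the numbers $\delta_k$.

A player who secretly enters a random portfolio forces his rival to pay for victories there, because every portfolio of the rival overlaps with it. Inequality~\eqref{e:rents} ensures that no choice of portfolio gives the rival more than the intended rent, up to a small error. Appendix~\ref{a:implement} gives the proof.

\subsection{When counting victories is enough}

Let $K=1$ and $\kappa\ge1$. An even admissible curve satisfies $D(u)\ge D(\ln\kappa)e^{-||u|-\ln\kappa|}$, and the right side has area $D(\ln\kappa)(4-2/\kappa)$. Every neutral rule therefore satisfies
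\begin{equation}\label{e:cap}
d_v(\kappa)\le\frac{\kappa}{4\kappa-2}.
\end{equation}
The curve $\frac{\kappa}{4\kappa-2}e^{-||u|-\ln\kappa|}$ is even and admissible, so by Theorem~\ref{t:main} neutral rules approach this bound under every technology.

\begin{theorem}[Sharp bound for count-based rules]\label{t:count}
Let $K=1$ and let battles be Tullock with $r\in(0,\infty]$.

(i) If $r\le1$, Theorem~\ref{t:main} holds within the class of count-based rules. A regular $M$ is attained by paying $A$ the prize $M\big((w/(n-w))^{1/r}\big)$ for $w$ victories, where $M$ is extended to $[0,\infty]$ by its limits.

(ii) If $r>1$, then for every sufficiently large $\kappa$,
\[
\limsup_{n\to\infty}\ \sup\{d_v(\kappa):v\text{ neutral and count-based}\}<\frac{\kappa}{4\kappa-2}.
\]
\end{theorem}

At the bound~\eqref{e:cap}, the stronger player earns only what he could get by copying his rival. When $r>1$, a much weaker player must put a fixed part of his budget into a few high efforts. Under a count-based rule, the imitator can trim those efforts and replace the lost victories more cheaply elsewhere. He then earns more than a plain copy would, and this extra rent comes out of effort. Appendix~\ref{a:count} proves both parts.

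\section{Optimal prize design}

Until Section~\ref{s:advantage}, let $K=1$. The organizer holds a prior over $(c_A,c_B)$ with compact support in $(0,\infty)^2$ and maximizes expected total effort. Known costs are a special case. In original units, total effort is $(c_A^{-1}+c_B^{-1})d_v(\kappa)$, so the objective is
\[
\mathbf{TE}(v)=\int D_v\,d\Gamma,\qquad
\Gamma(E)=\E\big[(c_A^{-1}+c_B^{-1})\mathbf 1\{\ln(c_B/c_A)\in E\}\big].
\]
Let $\Gamma^s$ be the average of $\Gamma$ and its reflection about zero.

\subsection{Design under arbitrary beliefs}

Choose an interval $[\underline u,\bar u]$ containing the support of $\Gamma$. For $\lambda\ge0$, let $\psi_\lambda$ be the right-continuous solution of
\begin{equation}\label{e:ode}
d\psi=(\lambda-|\psi|)\,du-d\Gamma,\qquad\psi(u)=\lambda\ \text{ for }u<\underline u.
\end{equation}

\begin{theorem}[Optimal design]\label{t:design}
There is a unique $\lambda=\lambda(\Gamma)>0$ with $\psi_\lambda(\bar u)=-\lambda$. For every technology and every $n$, all rules satisfy $\mathbf{TE}(v)\le\lambda(\Gamma)$, and all neutral rules satisfy $\mathbf{TE}(v)\le\lambda(\Gamma^s)$. In each class, the supremum of $\mathbf{TE}$ converges to this bound as $n\to\infty$. An optimal limiting curve is the probability density
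\[
D^*_\Gamma(u)\ \propto\ \exp\int_{\underline u}^u\operatorname{sgn}\psi_\lambda(s)\,ds.
\]
Under neutrality, the even part of $D^*_{\Gamma^s}$ is optimal.
\end{theorem}

We now prove Theorem~\ref{t:design}. Because $|\psi|$ is Lipschitz in $\psi$, the integral form of \eqref{e:ode} has a unique solution, which depends continuously on $\lambda$. At $\lambda=0$, we have $\psi_\lambda(\bar u)\le-\Gamma(\mathbb R)<0$. At $\lambda=\Gamma(\mathbb R)$, the solution is the nonnegative function $\lambda-\int_{(-\infty,u]}e^{s-u}\,d\Gamma(s)$. Some $\lambda>0$ therefore satisfies $\psi_\lambda(\bar u)=-\lambda$. Its solution $\psi$ equals $-\lambda$ on $[\bar u,\infty)$, so $D^*_\Gamma$ has exponential tails and is admissible.

Any admissible $D$ is Lipschitz, vanishes at $\pm\infty$, and satisfies $|D'|\le D$ almost everywhere. Integration by parts yields
\[
\int D\,d\Gamma=\int(\lambda-|\psi|)D\,du-\int D\,d\psi
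=\lambda\int D\,du-\int\big(|\psi|D-\psi D'\big)\,du\le\lambda.
\]
Equality holds for $D^*_\Gamma$. Thus $\lambda$ is the maximum over admissible curves, which also proves its uniqueness.

An even curve has the same integral against $\Gamma$ and $\Gamma^s$. The even part of any admissible curve is admissible and has the same integral against $\Gamma^s$ as the curve itself. The maximum over even admissible curves is therefore $\lambda(\Gamma^s)$. Corollary~\ref{c:curve} and Theorem~\ref{t:main} complete the proof.

Under single-peaked beliefs, a rule much simpler than \eqref{e:rule} is enough.

\begin{proposition}[Headstarts]\label{p:head}
Suppose $\Gamma$ is a point mass or has a single-peaked density. Then $\frac12e^{-|u-\ln\kappa_0|}$ is an optimal curve for some $\kappa_0$, equal to the cost ratio if that ratio is known. Let $p$ be $A$'s equilibrium winning probability in a single battle at cost ratio $\kappa_0$. Under every technology, the rules $v_n(S)=\mathbf 1\{|S|>pn\}$ satisfy $\mathbf{TE}(v_n)\to\lambda(\Gamma)$.
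\end{proposition}

The proof is in Appendix~\ref{a:head}. With known costs and $r\le1$, the threshold $\lfloor np\rfloor+1$ is the one that FKL obtain for $r\le1/n$.

\paragraph{Implication.}
An organizer who knows only that $\kappa\in[\kappa_1,\kappa_2]$ can guarantee, in the limit, an expenditure of
\[
\frac1{2+\ln(\kappa_2/\kappa_1)}
\]
per player and no more. The curve must reach the guaranteed level on an interval of length $\ln(\kappa_2/\kappa_1)$, and each tail adds at least that level to the area. A flat top with exponential tails attains the bound.

\subsection{The cost of neutrality}

By Theorem~\ref{t:design}, neutrality has the same limiting effect as forgetting which player is which. The share of optimal effort that it retains in the limit is $\rho=\lambda(\Gamma^s)/\lambda(\Gamma)$.

\begin{proposition}[Cost of neutrality]\label{p:neutral}
(i) For every compactly supported prior, $\rho>1/2$. At a known cost ratio $\kappa\ge1$, $\rho=\kappa/(2\kappa-1)$.

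(ii) For every $n$, technology, and rule $v$, the neutral rule $(v+\hat v)/2$ induces at least one eighth of the effort induced by $v$, at all costs.
\end{proposition}

The even part of $D^*_\Gamma$ strictly exceeds $D^*_\Gamma/2$, which gives the first claim. At a known ratio, the optimal limiting expenditures are $1/2$ and the bound in \eqref{e:cap}, which gives the second. Appendix~\ref{a:neutral} proves part (ii), whose constant is not claimed to be sharp.

For odd $n$ and $r\le1/n$, FKL show that neutrality is free for all cost ratios up to $e^2$. With a fixed technology and many battles, it is costly at every known $\kappa>1$, and the loss at $\kappa=e^2$ is about $46\%$.

\subsection{Comparative advantage}\label{s:advantage}

We return to general $K$, with known costs.

\begin{proposition}\label{p:poly}
Fix $\kappa$. A vector $d\ge0$ is a limit of equilibrium expenditure vectors as $n\to\infty$ if and only if $|d|\le1/2$. It is such a limit under neutral rules if and only if, in addition,
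\[
\sum_k(2-1/\kappa_k)d_k\le\tfrac12,\qquad\sum_k(2-\kappa_k)d_k\le\tfrac12.
\]
\end{proposition}

Appendix~\ref{a:poly} gives the proof. Maximizing any weighted sum of efforts thus becomes a linear program with three constraints besides nonnegativity.

\begin{example}[A dimension of no value]
Let $K=2$, $\kappa_1=\kappa>1$, and $\kappa_2=1/h<1$. Suppose the organizer values effort only in dimension 1. If $h\le2$, the second dimension does not help, and neutrality retains $\kappa/(2\kappa-1)$. If $h>2$, the first two constraints bind, the third is then implied, and neutrality retains
\[
\frac{h-1}{h-1/\kappa}.
\]
This share tends to one as $h\to\infty$. A task at which the weaker player excels makes him expensive to imitate, and so substitutes for favoring him by name.
\end{example}

\section{Concluding remarks}

With many battles, the attainable relationships between asymmetry and equilibrium prizes are exactly those that are concave in the cost ratios and convex in their reciprocals. The battle technology affects which rule delivers a given relationship, but not whether it can be delivered.

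The upper bounds hold for every number of battles, whereas attainability is asymptotic. We do not identify the exact optimum for a given $n$. The argument also relies on two players, linear costs, and full allocation of the prize. With more players the constant-sum structure is lost, and the corresponding characterization is left open.

\appendix

\section{Equilibrium proofs}

\subsection{Existence in Proposition~\ref{p:restrict}}\label{a:exist}

We use Monteiro and Page (2007) together with Reny (1999, Proposition 5.1 and Corollary 5.2). A game with compact metric strategy sets and bounded Borel payoffs has a mixed equilibrium if the sum of payoffs is upper semicontinuous and the game is uniformly payoff secure. The latter means that for each player, own action $x$, and $\epsilon>0$, there is an action $x'$ such that every rival action $y$ has a neighborhood on which $x'$ earns at least the payoff at $(x,y)$ minus $\epsilon$.

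Restrict each effort to cost at most two, which removes only actions dominated by zero. The sum of payoffs is continuous. If $x$ costs more than one, take $x'=0$. Otherwise add a small $\eta>0$ to each entry. For $y'$ near $y$, we have $x'_j/y'_j\ge x_j/y_j$ when $y_j>0$, and $\varphi_k(x'_j/y'_j)\ge1-\eta$ when $y_j=0$. No winning probability falls by more than $\eta$, so the expected prize falls by at most $nK\eta$. The extra cost is also proportional to $\eta$. The game is therefore uniformly payoff secure.

\subsection{Proof of Proposition~\ref{p:implement}}\label{a:implement}

\textbf{Step 1: Monotonicity and neutrality.}
The score $G$ is nondecreasing in $S$, and hence so is $v$. Replace $M$ by $\hat M(t)=1-M(1/t)$. This exchanges $f_A$ and $f_B$, so the new score satisfies $\hat G(T,R,S)=1-G(R,T,\N\setminus S)$. By \eqref{e:rule}, the rule built from $\hat M$ is $\hat v$. In particular, $v$ is neutral when $M$ is symmetric.

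\textbf{Step 2: A strategy for $B$.}
Let $d$ support $M$ at $\kappa\in[1/L,L]^K$. By \eqref{e:IR}, $\sqrt{d_k/(L\kappa_k)}<1$. Let $\beta_k$ be the smallest positive multiple of $1/q$ that is at least this number. Then
\begin{equation}\label{e:beta}
\frac{d_k}{\kappa_k}\le L\beta_k^2\le\frac{d_k}{\kappa_k}+\frac{2L}q,\qquad f_A(\beta)\le M(\kappa)-|d|,
\end{equation}
where the last inequality follows from the first and the upper bound in \eqref{e:support}.

Player $B$ draws $\ell$ uniformly and enters $T=(\ell,\beta)$. In each battle of $T\cap\N_k$ he exerts an independent copy of $(L\beta_k/m)Z_k$, and elsewhere he exerts zero. Call this strategy $Y$. By (a), $\E|Y|_k=L\beta_k^2$.

Fix any effort vector $x$ of $A$ and condition on $\ell$. The indicators $\mathbf 1\{j\in S\}$, $j\in T$, are independent. By \eqref{e:yard}, for $j\in T\cap\N_k$,
\[
\frac{L}{m\delta_k}\,\E\Big[\mathbf 1\{j\in S\}-\frac12\Big]\le\frac{x_j}{\beta_k}-\frac Lm.
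\]
Put $\xi_\ell=\sum_k\sum_{j\in T\cap\N_k}x_j/\beta_k$. For every portfolio $R$, with densities $\alpha$, property (c) and \eqref{e:rents} give
\[
\E G(R,T,S)\le\frac{1+f_A(\beta)-f_B(\alpha)}2+\xi_\ell-L\sum_k\alpha_k\beta_k+\frac{LK}q
\le f_A(\beta)+\xi_\ell+\frac{LK}q.
\]
The last expression is nonnegative. Also, $v(S)\le\max\{0,\max_RG(R,T,S)\}$ by \eqref{e:rule}. Therefore
\[
v(S)\le f_A(\beta)+\xi_\ell+\frac{LK}q+\max_R\big|G(R,T,S)-\E G(R,T,S)\big|.
\]

Hoeffding's lemma gives the following standard bound. If each of $N$ centered variables is a sum of independent terms whose squared ranges add to at most $\sigma^2$, their largest absolute value has mean at most $\sigma\sqrt{\ln(2N)/2}$. Here $N=q^{K+1}$ and $\sigma^2=KL^2/(m\delta^2)$, with $\delta=\min_k\delta_k$. By (b), the average of $\xi_\ell$ over $\ell$ is at most $|x|$. Hence
\[
W_v(x,Y)-|x|\le f_A(\beta)+\frac{LK}q+\frac L\delta\sqrt{\frac{K\ln(2q^{K+1})}{2m}}.
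\]
Adding $\sum_kt_kL\beta_k^2$ bounds $\Phi_t(x,Y)$ for every $x$, and thus bounds the saddle value $P_v(t)$. We have $q\ge\sqrt n/2$ and $m\ge n/8$. For a suitable $C$, \eqref{e:beta} therefore yields
\begin{equation}\label{e:upper}
P_v(t)\le M(\kappa)+\sum_kd_k(t_k/\kappa_k-1)+\varepsilon_n\qquad\text{for }t\in[1/(2L),2L]^K.
\end{equation}
The vector $d$ also supports $\hat M$ at $1/\kappa$. Applying \eqref{e:upper} to $\hat v$ at $1/t$ gives, on the same set,
\begin{equation}\label{e:lower}
P_v(t)\ge M(\kappa)+\sum_kd_k(1-\kappa_k/t_k)-\varepsilon_n.
\end{equation}

\textbf{Step 3: From values to expenditures.}
At $t=\kappa$, these bounds give $|P_v(\kappa)-M(\kappa)|\le\varepsilon_n$. The expenditure bound is trivial if $\varepsilon_n>1/4$. Otherwise let $\eta=2\sqrt{\varepsilon_n}\le1$, and obtain $t$ by multiplying the $k$th coordinate of $\kappa$ by $1+\eta$. Write $d'_k=d_{v,k}(\kappa)$. Comparing \eqref{e:upper} and \eqref{e:lower} with the exact bounds \eqref{e:support} for $P_v$ gives
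\[
\frac{d'_k}{1+\eta}\le d_k+\frac{2\varepsilon_n}\eta,\qquad
\frac{d_k}{1+\eta}\le d'_k+\frac{2\varepsilon_n}\eta.
\]
Since $d_k,d'_k\le1/2$, we conclude that $|d'_k-d_k|\le2\varepsilon_n/\eta+\eta/2=2\sqrt{\varepsilon_n}$.

\subsection{Proof of Theorem~\ref{t:count}}\label{a:count}

\textit{Part (i).}
The stated rule is monotone, and it is neutral if $M$ is symmetric. Constant $M$ is trivial. Otherwise the supporting $d$ is positive at every $\kappa$, by \eqref{e:support}. The rule pays $g(w/n)$, where $g=M\circ\varphi^{-1}$ is nondecreasing and uniformly continuous on $[0,1]$.

Let $B$ exert $d/(n\kappa)$ in every battle. Since $\varphi$ is concave, $A$'s share of victories has mean at most $\varphi(\kappa|x|/d)$. Its variance is at most $1/(4n)$. His expected prize is therefore at most
\[
M(\kappa|x|/d)+o(1)\le M(\kappa)+|x|-d+o(1),
\]
uniformly in $x$ and $\kappa$. This gives \eqref{e:upper} with a vanishing error. Exchanging the players gives \eqref{e:lower}, and Step 3 of Appendix~\ref{a:implement} applies.

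\medskip
\noindent\textit{Part (ii).}
Let $s=\min\{r,2\}>1$, so that $\varphi(t)\le\min\{1,t^s\}\le t$. Put $h=2^{13}$ and $H=h/\kappa$. Fix $\kappa\ge1$ large enough that $2(4H)^{s-1}\le1/32$. If the claim fails, \eqref{e:cap} gives neutral count-based rules, with $n\to\infty$, whose expenditures satisfy $d\to d^*=\kappa/(4\kappa-2)>1/4$. All $o(1)$ terms refer to this sequence. Write $v(w)$ for the prize after $w$ victories. The equilibrium payoffs satisfy $\pi_A,\pi_B\ge0$ and $\pi_A+\pi_B=1-2d$.

Let a bar denote the average over battles, and choose effort units so that $\E\bar X=1$. Vectors $x$ and $y$ then cost $d\bar x$ and $d\kappa\bar y$, and $\E\bar Y=1/\kappa$. For large $n$ we have $d\ge1/4$, so $\bar X\le4$ and $\bar Y\le4/\kappa$ almost surely. Applying a uniform random permutation to a saddle-point strategy preserves its guarantee, so we assume that both players do so.

We use one concentration fact. Let $a_{jl}\in[0,1]$ and let $\tau$ be a uniform permutation. Suppose that, given $\tau$, battles are won independently with probabilities $a_{j\tau(j)}$. Then the number of victories has variance at most $n$. Indeed, the conditional variance is at most $n/4$, and the formula of Hoeffding (1951) bounds the variance of $\sum_ja_{j\tau(j)}$ by $(n-1)^{-1}\sum_{j,l}(a_{jl}-\frac12)^2\le n/2$.

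\textbf{Step 1: Few victories earn little.}
Uniformly in $w$,
\begin{equation}\label{e:few}
v(w)\le\pi_B+16d\kappa w/n+o(1).
\end{equation}
To see this, let $N=\lceil2w+n^{3/4}\rceil$. If $N>n$, the right side exceeds one for large $n$. Otherwise $B$ can exert $8$ in $N$ battles, at cost $8d\kappa N/n$. Given $A$'s vector up to permutation, each of these battles is lost with probability at most $\bar X/8\le1/2$. By Chebyshev's inequality, $B$ wins at least $w$ battles with probability at least $1-4/\sqrt n$. This deviation earns at most $\pi_B$, which proves \eqref{e:few}.

\textbf{Step 2: Player $B$ uses high efforts.}
If $A$ deviates to $1/2$ in every battle, $B$'s expected prize must be at least $1-\pi_A-d/2=\pi_B+3d/2$. By \eqref{e:few}, $\kappa\E\varphi(2Y_1)\ge3/32-o(1)$. Separating the cases $y\le2H$ and $y>2H$ gives
\[
\varphi(2y)\le2y(4H)^{s-1}+4(y-H)^+.
\]
Since $\kappa\E Y_1=1$, it follows that $\kappa\E(Y_1-H)^+\ge1/64-o(1)$.

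\textbf{Step 3: A cheaper imitation.}
Let $A$ draw an independent copy of $Y$ and cap every entry at $H$. He then resets each entry to $H$, independently with probability $\gamma=64/h^2$. Because $\gamma H=1/(128\kappa)$, Step 2 shows that this costs at most $(127/128)d/\kappa+o(1)$.

For two realizations $y,y'$, let $\mu(y,y')=n^{-2}\sum_{j,l}\varphi(y_j/y'_l)$, so that $\mu(y,y')+\mu(y',y)=1$. Let $\tilde\mu(y,y')$ be the expected share of victories of the modified $y$ against a randomly permuted $y'$. Effort $H$ loses with probability at most $\bar y'/H\le4/h$, and at most a fraction $4/h$ of the entries of $y$ exceed $H$. Hence
\[
\tilde\mu(y,y')\ge(1-\gamma)\big(\mu(y,y')-16/h^2\big)+\gamma(1-4/h).
\]
Adding the same bound with $y$ and $y'$ exchanged gives
\[
\tilde\mu(y,y')+\tilde\mu(y',y)\ge1+\gamma(1-8/h)-32/h^2\ge1+\gamma/4.
\]
By the concentration fact, the victory counts $w,w'$ in these two matchups satisfy $w+w'\ge n$ with probability $1-o(1)$, uniformly in $y,y'$. On that event, neutrality and monotonicity give $v(w)+v(w')\ge1$. The two realizations are independent and identically distributed, so the deviation earns an expected prize of at least $1/2-o(1)$. Therefore
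\[
1-2d\ge\pi_A\ge\frac12-\frac{127}{128}\,\frac d\kappa-o(1).
\]
In the limit this contradicts the identity $1-2d^*=1/2-d^*/\kappa$.

\section{Proofs for Section 4}

\subsection{Proof of Proposition~\ref{p:head}}\label{a:head}

For a point mass, the stated curve attains the bound $D\le1/2$. Otherwise let $u_0$ be a mode of $\Gamma$ and $F$ the distribution function of $D^*_\Gamma$. Choose $\kappa_0$ so that the distribution function $F_0$ of $\frac12e^{-|u-\ln\kappa_0|}$ agrees with $F$ at $u_0$. Admissibility gives $F'\le\min\{F,1-F\}$, while $F_0'=\min\{F_0,1-F_0\}$. Thus $F_0^{-1}\circ F$ fixes $u_0$ and has slope at most one. Consequently, $F_0$ puts at least as much mass as $F$ on every interval containing $u_0$. The upper level sets of the density of $\Gamma$ are such intervals, up to endpoints, so $F_0'$ is optimal.

Let $\delta>0$ be the equilibrium expenditure in a single battle with a unit prize at ratio $\kappa_0$. Divide $B$'s equilibrium effort by $\delta$ to obtain $Z$. As in \eqref{e:yard}, $\E Z=1/\kappa_0$ and $\E\varphi(s/Z)\le p+\delta(s-1)$ for all $s\ge0$.

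Fix any $\kappa$ and put $\theta=\min\{1,\kappa_0/\kappa\}$. Player $B$ draws $b=(U-1+\theta)^+$, with $U$ uniform on $[0,1]$, and exerts $bZ_j/n$ in battle $j$, where the $Z_j$ are independent copies of $Z$. This costs $\kappa\theta^2/(2\kappa_0)$. Fix $\eta>0$. If $b>|x|+\eta$, player $A$'s expected share of victories is at most $p-\delta\eta$, so his share reaches $p$ with probability at most $1/(4n\delta^2\eta^2)$. Moreover, $\Pr(b\le|x|+\eta)\le1-\theta+|x|+\eta$. Letting $n\to\infty$ and then $\eta\downarrow0$ gives
\[
\limsup_nP_{v_n}(\kappa)\le1-\theta+\frac{\kappa\theta^2}{2\kappa_0}=F_0(\ln\kappa).
\]
Exchanging the players gives the matching lower bound. Derivatives of concave functions converge wherever the limit is differentiable, so $D_{v_n}\to F_0'$ pointwise. Bounded convergence completes the proof.

\subsection{Proof of Proposition~\ref{p:neutral}(ii)}\label{a:neutral}

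Let $(X',Y')$ be an equilibrium under $v$, with prize $P$ and expenditure $d$. Let $(X,Y)$ be an independent equilibrium under $(v+\hat v)/2$, with expenditure $\bar d$. In the latter game, $A$ can add $X'/4$ to $X$ at extra cost $d/4$. This does not lower his prize from $\hat v$, and it gives at least $W_v(X'/4,Y)$ from $v$. Player $B$ has the analogous deviation. Neither is profitable, so
\[
W_v(X'/4,Y)-W_v(X,Y)\le d/2,\qquad W_v(X,Y)-W_v(X,Y'/4)\le d/2.
\]
The saddle-point inequalities under $v$ give
\begin{align*}
W_v(X'/4,Y)&=W_v(X',4Y)\ge P+d-4\bar d,\\
W_v(X,Y'/4)&=W_v(4X,Y')\le P-d+4\bar d.
\end{align*}
Together these imply $2d-8\bar d\le d$, that is, $\bar d\ge d/8$.

\subsection{Proof of Proposition~\ref{p:poly}}\label{a:poly}

Inequality~\eqref{e:IR} gives $|d|\le1/2$. Conversely, if $|d|\le1/2$, take $M(t)=\frac12+\sum_kd_k\,2(t_k-\kappa_k)/(t_k+\kappa_k)$ and truncate it to $[0,1]$. Since $1-1/z\le2(z-1)/(z+1)\le z-1$ for $z>0$, the untruncated function satisfies \eqref{e:support}. The upper bound there is nonnegative and the lower bound is at most one, so truncation preserves both. Proposition~\ref{p:implement} now applies.

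Under neutrality, $P_v(1,\dots,1)=1/2$. By \eqref{e:IR} and by \eqref{e:support} at $t=(1,\dots,1)$, the number $p=P_v(\kappa)$ satisfies
\begin{equation}\label{e:interval}
|d|\le p\le1-|d|,\qquad\tfrac12+\sum_kd_k(1-1/\kappa_k)\le p\le\tfrac12+\sum_kd_k(\kappa_k-1).
\end{equation}
The second interval is always nonempty. Some $p$ therefore satisfies \eqref{e:interval} exactly when the three stated inequalities hold. This proves necessity.

For sufficiency, take such a $p$ and define
\[
Q(t)=\min\Big\{1,\ \ p-|d|+\sum_kd_kt_k/\kappa_k,\ \ 1-p-|d|+\sum_kd_k\kappa_kt_k\Big\}\ge0.
\]
We claim that $Q(t)+Q(1/t)\ge1$. This is immediate if either minimum equals one. If both minima select the same affine term, it follows from $t_k+1/t_k\ge2$ and the second interval in \eqref{e:interval}. If they select different affine terms, the sum has the form $1-2|d|+\sum_kd_k(z_k+1/z_k)$ with $z_k>0$, which is at least one.

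The function $M(t)=[1+Q(t)-Q(1/t)]/2$ is therefore symmetric and satisfies
\[
0\le1-Q(1/t)\le M(t)\le Q(t)\le1.
\]
These bounds give $M(\kappa)=p$ and \eqref{e:support}. Proposition~\ref{p:implement} supplies the required neutral rules.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Baik, K. H. (2004). Two-player asymmetric contests with ratio-form contest success functions. \emph{Economic Inquiry} 42.

Carter, J. L., and M. N. Wegman (1979). Universal classes of hash functions. \emph{Journal of Computer and System Sciences} 18.

Deb, R., and M. M. Pai (2017). Discrimination via symmetric auctions. \emph{American Economic Journal: Microeconomics} 9.

Epstein, G. S., Y. Mealem, and S. Nitzan (2013). Lotteries vs.\ all-pay auctions in fair and biased contests. \emph{Economics \& Politics} 25.

Ewerhart, C. (2017). Revenue ranking of optimally biased contests: The case of two players. \emph{Economics Letters} 157.

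Fan, S., Z. Kuang, and J. Lu (2026). Generalized multidimensional contests with asymmetric players: Equilibrium and optimal prize design. arXiv:2602.21564.

Hoeffding, W. (1951). A combinatorial central limit theorem. \emph{Annals of Mathematical Statistics} 22.

Klumpp, T., and M. K. Polborn (2006). Primaries and the New Hampshire effect. \emph{Journal of Public Economics} 90.

Kuang, Z., and J. Lu (2026). Equilibrium architecture in multi-battle contests with count-dependent prizes. arXiv:2609.02031.

Letina, I., S. Liu, and N. Netzer (2023). Optimal contest design: Tuning the heat. \emph{Journal of Economic Theory} 213.

Monteiro, P. K., and F. H. Page (2007). Uniform payoff security and Nash equilibrium in compact games. \emph{Journal of Economic Theory} 134.

Nti, K. O. (2004). Maximum efforts in contests with asymmetric valuations. \emph{European Journal of Political Economy} 20.

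Polishchuk, L., and A. Tonis (2013). Endogenous contest success functions: A mechanism design approach. \emph{Economic Theory} 52.

Reny, P. J. (1999). On the existence of pure and mixed strategy Nash equilibria in discontinuous games. \emph{Econometrica} 67.

Szentes, B., and R. W. Rosenthal (2003a). Three-object two-bidder simultaneous auctions: Chopsticks and tetrahedra. \emph{Games and Economic Behavior} 44.

Szentes, B., and R. W. Rosenthal (2003b). Beyond chopsticks: Symmetric equilibria in majority auction games. \emph{Games and Economic Behavior} 45.

\endgroup
\end{document}
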